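# The Sharp Separation of Switching Discount Factors in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of optimal policies of a finite Markov Decision Process (MDP) changes at finitely many discount factors, the largest of which is the Blackwell discount factor. Grand-Clément and Petrik bound the latter with a generic root separation theorem, and they suggest that polynomials arising from MDPs may admit better separation bounds. We determine how far this is true. Consider MDPs with $n\ge3$ states, transition probabilities with denominator $m\ge1$, and integer rewards bounded by $W\ge2$. We show that the smallest possible relative distance between two switching points is
$$W^{-(n-1)}\,m^{-n(n-1)/2},$$
up to a factor depending only on $n$. The separation bound is stronger than any bound based on degrees and heights alone, and it extends to robust MDPs. For large $m$, the matching instances are ergodic under every policy. We also show that, for $m\geq 2$, the separation bound used by Grand-Clément and Petrik is optimal up to an absolute constant in the exponent, even for MDPs with two policies.

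## 1 Introduction

The optimal policies of a discounted MDP depend on the discount factor $\gamma$, which is rarely known exactly. Finitely many *switching points* cut $(0,1)$ into intervals on which the set of optimal policies is constant (Blackwell, 1962). The classical algorithms for sensitivity analysis compute these intervals one after another (Smallwood, 1966; Hordijk et al., 1985).

Grand-Clément and Petrik (2023) prove two results about this partition. With real data, the switching points can be placed arbitrarily. With rational data, the last one, which is the *Blackwell discount factor* $\gamma_{\sf bw}$, is smaller than $1-\eta$ for an explicit $\eta>0$. The number $\eta$ comes from a theorem of Rump (1979). It bounds from below the distance ${\sf sep}(p)$ between any two distinct roots of the polynomial $p$ that compares two policies. Since Rump's theorem ignores the origin of $p$, the authors propose to look for separation bounds specific to MDPs.

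Later work improved the bound on $\gamma_{\sf bw}$ by separating roots from the single point $1$. This leaves open how close the roots can be to one another, and therefore how short the interval of optimality of a policy can be. Our **main contributions** answer this question.

*A limit on improvements of ${\sf sep}(p)$.* For all $m\ge2$, all $W\geq 1$ and all large $n$, we construct an MDP with two policies for which ${\sf sep}(p)\le\eta^{c}$, where $c>0$ is an absolute constant. The two close roots are switching points, and one of them is $\gamma_{\sf bw}$. The exponent of order $n^2$ in $\eta$ is thus unavoidable in any bound on ${\sf sep}(p)$.

*A separation bound specific to MDPs.* We prove that any two switching points are at relative distance at least $2^{-5n^2}W^{-(n-1)}m^{-n(n-1)/2}$. Compared with what follows from the best known degree and height bounds, this divides the exponent of $W$ by two and the exponent of $m$ by about four.

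*Matching instances.* We construct MDPs that attain this bound up to a factor depending only on $n$, simultaneously in $m$ and $W$. They need only two more state-action pairs than states.

We now discuss **related works**. Root bounds were used to compare discounted and average payoffs by Andersson and Miltersen (2009). Mukherjee and Kalyanakrishnan (2025), for deterministic MDPs, and Gaubert et al. (2025), for perfect-information games, sharpened the bound on $\gamma_{\sf bw}$. The latter point out that Rump's theorem gives more than this purpose requires. Closest to our work, Allamigeon et al. (2026) reduce the comparison polynomials to degree $n-1$ and height $2^{O(n)}Wm^{n-1}$. They show that these values are essentially tight, and they determine the worst-case order of $1-\gamma_{\sf bw}$ in $m$. We do not improve these bounds on $1-\gamma_{\sf bw}$. To our knowledge, the distance between two switching points has not been determined before.

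Our instances use an idea from the theory of close roots (Mignotte, 1982; Bugeaud and Mignotte, 2004): an equation with a tiny root $y$ is perturbed by a high power of $y$. Abrams et al. (2022) used this idea to construct $n\times n$ integer matrices of height $h$ with two eigenvalues at distance $h^{-n^2/16+o(n^2)}$. To reach the exact exponent, we make the same states produce both the tiny root and its high power. The matrix in our separation bound is related to the generalized Sylvester matrices of linear systems theory (Bitmead et al., 1978).

## 2 Preliminaries on MDPs

An MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, rewards $r_{sa}$ and transition vectors $P_{sa}$. Policies are stationary and deterministic. In our examples, states with fewer actions are completed with duplicates, which we do not count. The value function of a policy $\pi$ solves $v^\pi_\gamma=r_\pi+\gamma P_\pi v^\pi_\gamma$. We write $\Pi^\star_\gamma$ for the set of policies that maximize it at every state.

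**Assumption 2.1.** There are $n$ states, all transition probabilities are multiples of $1/m$, and all rewards are integers of absolute value at most $W$.

After multiplying the rewards by $m$, this is the assumption of Grand-Clément and Petrik (2023), with $W=r_\infty$.

**Advantage functions.** The advantage functions of a policy $\pi$ are the rational functions
$$\Delta^\pi_{sa}(\gamma)=r_{sa}+\gamma P_{sa}^\top v^\pi_\gamma-v^\pi_{\gamma,s}.$$
We have $\pi\in\Pi^\star_\gamma$ if and only if all of them are nonpositive at $\gamma$. In that case, $\Pi^\star_\gamma$ consists of the policies that only use actions with zero advantage (chapter 6, Puterman, 2014).

**Definition 2.2.** A *switching point* is a discount factor in $(0,1)$ near which $\gamma\mapsto\Pi^\star_\gamma$ is not constant. The *relative distance* between two discount factors $\gamma<\gamma'$ is
$$\omega(\gamma,\gamma')=\omega(\gamma',\gamma)=\frac{\rho}{\rho'}-1=\frac{\gamma'-\gamma}{\gamma(1-\gamma')},$$
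where $\rho=(1-\gamma)/\gamma$ and $\rho'=(1-\gamma')/\gamma'$ are the corresponding interest rates.

There are finitely many switching points because value functions are rational. If there is at least one, the largest is $\gamma_{\sf bw}$. We always have $|\gamma'-\gamma|\le\omega(\gamma,\gamma')$, and the two quantities are comparable away from $0$ and $1$.

**Lemma 2.3.** *Let $\gamma_1<\gamma_2$ be consecutive switching points, and let $\pi$ be optimal on $(\gamma_1,\gamma_2)$. Then each $\gamma_i$ is a root of an advantage function of $\pi$ that is not identically zero.*

*Proof.* By continuity, $\pi$ is optimal at $\gamma_i$. If the claim fails, every advantage function of $\pi$ is either identically zero or negative near $\gamma_i$. Then $\Pi^\star_\gamma$ is constant near $\gamma_i$, a contradiction. ∎

## 3 Classical root separation

### 3.1 Existing bounds

For two policies $\pi,\pi'$ and a state $s$, Grand-Clément and Petrik (2023) consider the polynomial
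$$p(\gamma)=\det(I-\gamma P_\pi)\det(I-\gamma P_{\pi'})\,\big(v^\pi_{\gamma,s}-v^{\pi'}_{\gamma,s}\big).$$
When $p\neq0$, they obtain ${\sf sep}(p)>\eta$, where
$$\eta=\frac1{2N^{N/2+2}(L+1)^N},\qquad N=2n-1,\qquad L=2nWm^{2n}4^n.$$
For $m\ge2$, we have $\log(1/\eta)=\Theta(n^2\log m+n\log W)$.

Two switching points may also be roots of different polynomials. By Liouville's inequality, distinct roots of integer polynomials of degree at most $d$ and height at most $H$ are at distance $\Omega_d(H^{-2d})$. With the polynomials of Allamigeon et al. (2026), this separates the corresponding interest rates by $\Omega_n(W^{-2(n-1)}m^{-2(n-1)^2})$.

### 3.2 Limits on improving the separation of $p$

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge76$, $m\ge2$ and $W\ge1$, there is an MDP with two policies, satisfying Assumption 2.1, in which $p$ vanishes at two switching points $\gamma<\gamma'=\gamma_{\sf bw}$ and*
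$${\sf sep}(p)\le\omega(\gamma,\gamma')\le(Wm^n)^{-cn}.$$

The next example proves the theorem.

**Example 3.2.** We start from an absorbing state with reward $0$, called the sink. A polynomial $f(\gamma)$ is *available* if there are states with values $f$ and $-f$. In particular, $0$ is available. Let $\tau=\gamma/m$ and $\sigma=\tau(1-\gamma)$. If $f$ and $g$ are available, then two new states make any one of the following available:

- an integer constant of absolute value at most $W$, by collecting it and moving to the sink;
- $\gamma f$, by moving to the state with value $f$;
- $\tau(f\pm g)$, by moving to the states with values $f$ and $\pm g$ with probability $1/m$ each, and to the sink otherwise.

Multiplication by $\tau$ takes one such operation, and multiplication by $\sigma$ takes two.

Let $k=\lfloor(n-34)/14\rfloor\ge3$ and $V=\lfloor\sqrt W\rfloor$. With $7k+9$ operations we obtain $\sigma^{2k}$, $\tau^{2k}$, $V\sigma\tau^k$ and $V^2\sigma^2$. A binary tree of depth three, with at most seven more operations, gives $\tau^3[\sigma^{2k}-(V\sigma-\tau^k)^2]$. We add a state with two actions of reward $0$, the first leading to the sink and the second to a state with this value. This uses at most $14k+34\le n$ states, and we pad with absorbing states.

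The value of the second action minus that of the first is
$$\gamma\tau^{2k+3}\big[(1-\gamma)^{2k}-(h-1)^2\big],\qquad h=H\rho(1+\rho)^{k-2},\qquad H=Vm^{k-1}\ge4.$$
Let $Z\subset(0,1)$ be the set where this difference is nonnegative. It contains a neighborhood of the point where $h=1$. On $Z$ we have $h\le2$, hence $1-\gamma\le\rho\le2/H$, and therefore
$$|h-1|\le\epsilon:=(2/H)^k\le1/8.$$
Thus $Z$ is compact. Its minimum $\gamma$ and its maximum $\gamma'$ are distinct switching points and roots of $p$, and $\gamma'=\gamma_{\sf bw}$. Since $h/\rho$ increases with $\rho$,
$$\omega(\gamma,\gamma')\le\frac{1+\epsilon}{1-\epsilon}-1\le3\epsilon\le H^{-(k-2)/2}.$$
Theorem 3.1 follows from $H\ge\sqrt W\,m^{k-2}$ and $k-2\ge n/100$. ∎

## 4 Sharp separation of switching points

Theorem 3.1 leaves room for a constant factor in the exponents. We now find the exact exponents for switching points.

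### 4.1 Lower bound on the distance

**Theorem 4.1.** *Under Assumption 2.1, any two distinct switching points satisfy*
$$\omega(\gamma_1,\gamma_2)\ \ge\ 2^{-5n^2}\,W^{-(n-1)}\,m^{-n(n-1)/2}.\tag{4.1}$$

It suffices to consider consecutive switching points. By Lemma 2.3, the theorem then follows from the next proposition.

**Proposition 4.2.** *Under Assumption 2.1, let $\Delta$ and $\Delta'$ be advantage functions of the same policy, neither identically zero. If $\Delta(\gamma_1)=\Delta'(\gamma_2)=0$ for distinct $\gamma_1,\gamma_2\in(0,1)$, then (4.1) holds.*

We outline the argument here and give the proof in Appendix A. The classical approach clears the denominators of $\Delta$ and $\Delta'$ and takes their resultant. This loses the information that both functions are affine in the same value vector. We keep that vector as an unknown, and we write multiples of $\Delta$ and $\Delta'$ as integer linear forms in it and in the powers of $m/\gamma$. The result is a nonsingular integer matrix in which only $n-1$ rows or columns, at most, scale with $W$. Close roots would make this matrix nearly singular, whereas its determinant is at least $1$ in absolute value.

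**Remark 4.3.** Degrees and heights alone cannot give (4.1). Let $d=n-1\ge2$ and $t=\rho-1$, and consider
$$f=1+Wt+Wt^d,\qquad g=t^d-t(1+Wt).$$
For large $W$, the polynomial $f$ has a root $t_1\sim-1/W$, and $g(t_1)=-Wt_1^{2d}$. The derivative of $f+g$ near $t_1$ is asymptotic to $W$. Hence $f$ and $f+g$, which have degree $d$ and height $O_n(W)$, have distinct roots near $\rho=1$ at distance $O(W^{-2(n-1)})$.

### 4.2 Matching instances

**Theorem 4.4.** *For every $n\ge3$ there is a constant $C_n$ with the following property. For all $m\ge1$ and $W\ge2$, some MDP satisfying Assumption 2.1 has two distinct switching points with*
$$\omega(\gamma_1,\gamma_2)\ \le\ C_n\,W^{-(n-1)}\,m^{-n(n-1)/2}.$$
*If $m\ge C_n$, we can also require that all transition probabilities be at least $1/C_n$ and that $\gamma_1,\gamma_2\in[1/C_n,\,1-1/C_n]$.*

The proof is in Appendix B. In outline, let $k=n-2$, and let $y$ be the relative deviation of the interest rate from a reference rate. The MDP has a reference state, a state with reward of order $W$, and a block of $k$ states.

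First, a Bézout identity makes the input to the block smaller than the large reward by a factor $Wm$. Second, the block attenuates this input by a factor $\sqrt m$ per state. This places the root of one advantage function at $y_1\asymp(Wm)^{-1}m^{-(k+1)/2}$. Third, the block is a rank-one perturbation of a nilpotent matrix, so a different combination of its values multiplies the same input by $y^k$. A second action uses this combination, and its root differs from $y_1$ by about
$$\frac{y_1^k}{Wm}\asymp W^{-(n-1)}m^{-n(n-1)/2}.$$

### 4.3 Discussion

The table compares the exponents for fixed $n$ and for roots bounded away from $0$ and $1$.

| Separation bound | Exponent of $1/W$ | Exponent of $1/m$ |
|---|---|---|
| $\eta$, for two roots of one polynomial $p$ | $2n-1$ | $4n^2-2n$ |
| Liouville's inequality with Allamigeon et al. (2026) | $2n-2$ | $2(n-1)^2$ |
| Theorems 4.1 and 4.4 (optimal for switching points) | $n-1$ | $n(n-1)/2$ |

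**Absolute distances.** By Step 2 of Appendix A, the interest rate at a switching point is a root of a nonzero integer polynomial of height $2^{O(n)}Wm^{n-1}$. Cauchy's bound then gives $\min(\gamma,1-\gamma)\ge2^{-O(n)}W^{-1}m^{-(n-1)}$. If $0<\gamma'-\gamma\le1/3$, one of $\gamma$ and $1-\gamma'$ is at least $1/3$. Hence (4.1) implies
$$\gamma'-\gamma\ge2^{-O(n^2)}\,W^{-n}\,m^{1-n(n+1)/2}.$$
Together with Theorem 4.4, this shows that the shortest possible interval between switching points has length $W^{-n+O(1)}m^{-n^2/2+O(n)}$, up to factors depending on $n$.

**Dependence on $n$.** We do not estimate $C_n$. When $n$ grows, Theorems 3.1 and 4.1 show that the largest value of $\log(1/\omega)$ is $\Theta(n^2\log m+n\log W)$, with absolute constants, for all $m\ge2$ and $W\ge1$.

## 5 The case of robust MDPs

Consider an sa-rectangular robust MDP whose uncertainty sets $\mathcal U_{sa}$ are polytopes. Its optimal value $v^\star_\gamma$ is the unique solution of
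$$\max_a\ \min_{p}\ \big(r_{sa}+\gamma p^\top v-v_s\big)=0\qquad\forall\,s\in\mathcal S,\tag{5.1}$$
where $p$ ranges over the vertices of $\mathcal U_{sa}$. The robust optimal policies are those attaining the maximum at every state (Iyengar, 2005). We define switching points as before.

**Theorem 5.1.** *If the rewards and all vertices satisfy Assumption 2.1, then any two distinct switching points satisfy (4.1).*

*Proof.* The function $\gamma\mapsto v^\star_\gamma$ is continuous. At each $\gamma$, it equals the value of one of the finitely many chains obtained by selecting a pair $(a,p)$ at each state. It is therefore piecewise rational with finitely many pieces. Consequently, the signs of the terms of (5.1) at $v^\star_\gamma$ fail to be locally constant only on a finite set $\Gamma$. These signs determine the optimal policies, so $\Gamma$ contains all switching points.

Between two consecutive points of $\Gamma$, select at each state a pair $(a,p)$ whose term vanishes. The value $v_\gamma$ of this chain equals $v^\star_\gamma$ on the closed interval. The terms of (5.1) at $v_\gamma$ are the advantage functions of this chain in the ordinary MDP whose actions are the pairs $(a,p)$.

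At each endpoint, one of these functions vanishes without being identically zero. Otherwise their signs would persist near the endpoint, $v_\gamma$ would still solve (5.1) there, and the endpoint would not belong to $\Gamma$. We conclude with Proposition 4.2. ∎

The bound is optimal by Theorem 4.4, since MDPs are a special case.

## 6 Conclusion

The switching points of an MDP are better separated than the roots of arbitrary polynomials of the same degree and height. The exact order of their relative separation is $W^{-(n-1)}m^{-n(n-1)/2}$, and the quadratic exponent persists with two policies. Two questions remain open. The first is the leading constant in the exponent when $m$ is fixed and $n$ grows. The second is the exact exponent when both switching points are roots of the same advantage function.

## A Proof of Section 4.1

We prove Proposition 4.2. Let $P$, $r$ and $v$ be the transition matrix, rewards and value function of the policy. Number the states $0,\dots,d$, where $d=n-1$. We have $d\geq1$, since advantage functions are constant when $n=1$.

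We use the variable $z=m/\gamma$, and we write $z_i=m/\gamma_i>m$ and $\omega=\omega(\gamma_1,\gamma_2)$. Since $z_i-m=m\rho_i$,
$$|z_1-z_2|\le\omega\,(z_2-m).\tag{A.1}$$

**Step 1: integer coordinates.** For $1\le i,j\le d$, let
$$x_i=\frac{v_i-v_0}{z},\qquad A_{ij}=m(P_{ij}-P_{0j}),\qquad q_i=r_i-r_0.$$
The Bellman equation becomes $zx=Ax+q$, so $x(z)=(zI-A)^{-1}q$. The advantage of action $a$ at state $s$ is $\Delta=c_0+u^\top x$, where $c_0=r_{sa}-r_s$ and $u_j=m(P_{saj}-P_{sj})$. All of $A,q,u,c_0$ are integral.

The matrix $A$ represents the action of $mP$ on vectors modulo constants. Its eigenvalues therefore have modulus at most $m$. Since $P^k$ is stochastic, we also have the entrywise bounds
$$|A^k|\le m^k,\qquad|A^kq|\le2Wm^k,\qquad|u^\top A^k|\le m^{k+1},\qquad|c_k|\le2Wm^k,\tag{A.2}$$
where $c_k=u^\top A^{k-1}q$ for $k\ge1$. For $|z|>m$ we have $\Delta=\sum_{k\ge0}c_kz^{-k}$. Iterating the Bellman equation gives
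$$z^kx=A^kx+\sum_{j<k}A^{k-1-j}q\,z^j,\qquad z^k\Delta=u^\top A^kx+\sum_{j\le k}c_{k-j}z^j.\tag{A.3}$$
The same statements hold for $\Delta'$, whose data we mark with primes.

**Step 2: sizes of factors.** Let $\ell$ be the first index with $c_\ell\ne0$. The polynomial $F=\det(zI-A)\,\Delta$ has integer coefficients and degree $d-\ell$.

For a polynomial $f=\sum_jf_jz^j$ of degree $e$ with roots $\zeta_1,\dots,\zeta_e$, define
$$\|f\|=\sum_j|f_j|m^j,\qquad\mu(f)=|f_e|\prod_i\max(m,|\zeta_i|).$$
Here $\mu(f)$ is the Mahler measure of $f(mz)$. It is multiplicative, and it satisfies the standard inequalities $\mu(f)\le\|f\|\le2^e\mu(f)$.

We have $\|\det(zI-A)\|\le(2m)^d$, and only $c_0,\dots,c_d$ contribute to the coefficients of $F$. By (A.2),
$$\|F\|\le n2^nWm^d.$$
Let $f$ be a primitive integer factor of $F$ of degree $e$. By Gauss's lemma, $F/f$ has integer coefficients, so $\mu(F/f)\ge m^{d-\ell-e}$. With $C=n4^n$, we obtain
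$$\mu(f)\le\|f\|\le CWm^{e+\ell}\le CWm^d.\tag{A.4}$$

**Step 3: the case $\Delta'(z_1)=0$.** Both $z_1$ and $z_2$ are then roots of the primitive squarefree part $f$ of $F'$. Let $e\in[2,d]$ be its degree. Any two roots of $f$ satisfy
$$|\zeta_i-\zeta_j|\le\frac2m\max(m,|\zeta_i|)\max(m,|\zeta_j|).$$
By (A.1), this bound can be multiplied by $\omega$ for the pair $z_1,z_2$. The discriminant of $f$ is a nonzero integer, so
$$1\le|f_e|^{e-1}\prod_{i<j}|\zeta_i-\zeta_j|\le\omega\,(2/m)^{e(e-1)/2}\,(CWm^d)^{e-1}.$$
The exponent of $m$ on the right is $\sum_{j=1}^{e-1}(d-j)\le n(n-1)/2$, and $2^{d^2/2}C^d\le2^{5n^2}$. This proves (4.1) in this case.

**Step 4: a nonsingular integer matrix.** Assume now that $\varepsilon:=\Delta'(z_1)\ne0$. Let $f$ be the primitive minimal polynomial of $z_1$, let $e$ be its degree, and let $h=e+\ell\le d$. Define
$$Y(z)=\big(x(z),1,z,\dots,z^{e-1}\big)\in\mathbb C^{d+e}.$$
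The identities (A.3) provide three families of integer row vectors, independent of $z$, such that
$$\begin{aligned}
R_kY(z)&=z^k\Delta(z)&&(0\le k<h),\\
R'_kY(z)&=z^k\Delta'(z)&&(0\le k<e),\\
T_iY(z)&=f(z)\,x_i(z)&&(1\le i\le d).
\end{aligned}$$
The rows $R_k$ need no power of $z$ above $e-1$, because $c_0=\dots=c_{\ell-1}=0$.

The polynomial $f$ is irreducible, and its root $z_1$ is not an eigenvalue of $A$. Hence no root of $f$ is an eigenvalue, and $f(A)$ is invertible. The first $d$ columns of the rows $T_i$ form the matrix $f(A)$. These rows are therefore independent, and their common kernel $\mathcal Y$ has dimension $e$.

The vectors $Y(\zeta)$, for the $e$ distinct roots $\zeta$ of $f$, belong to $\mathcal Y$. Their last $e$ coordinates form a Vandermonde matrix, so they are a basis of $\mathcal Y$. Since $\Delta$ and $\Delta'$ have rational coefficients, each such root satisfies $\Delta(\zeta)=0$ and $\Delta'(\zeta)\ne0$.

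It follows that the rows $R_k$ vanish on $\mathcal Y$, and so lie in the span of the $T_i$. They are independent, because $\Delta$ is not identically zero. We complete them to a basis of this span with $d-h$ of the rows $T_i$.

Finally, we append the $e$ rows $R'_k$. Their restrictions to $\mathcal Y$ are independent, since the matrix $(\zeta^k\Delta'(\zeta))_{k,\zeta}$ is invertible. The resulting integer matrix $M$, of size $(d+e)\times(d+e)$, is thus nonsingular, and $|\det M|\ge1$.

**Step 5: scaling.** Divide $R_k$ and $R'_k$ by $m^{k+1}$, and divide $T_i$ by $\|f\|$. Then divide the column of $z^j$ by $2Wm^{-j-1}$. By (A.2) and (A.3), the entries of the resulting matrix $\widetilde M$ have absolute value at most $1$.

In the determinant, the powers of $m$ from the rows $R'_k$ cancel those from the columns. Hence $|\det\widetilde M|\ge1/\Theta$, where
$$\Theta=m^{h(h+1)/2}\,\|f\|^{d-h}\,(2W)^e\le(CW)^d\,m^{d(d+1)/2}.$$
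This inequality uses (A.4), the bound $e\le h$, and the identity $h(h+1)/2+h(d-h)=\sum_{j=1}^d\min(j,h)$.

Let $\lambda=z_1/m>1$ and $x=x(z_1)$, and let
$$\widetilde Y=\Big(x,\ \tfrac{2W}m,\ \tfrac{2W}m\lambda,\ \dots,\ \tfrac{2W}m\lambda^{e-1}\Big).$$
The nonzero entries of $\widetilde M\widetilde Y$ are $\lambda^k\varepsilon/m$ for $0\le k<e$. By Cramer's rule,
$$\|\widetilde Y\|_\infty\le(2d)!\,\Theta\,\lambda^{e-1}|\varepsilon|/m.$$

We also have $\lambda^{e-1}\|x\|_\infty\le2^d\|\widetilde Y\|_\infty$. This is clear if $\lambda\le2$. If $\lambda>2$, then (A.2) gives $\|x\|_\infty\le2W/(z_1-m)\le2W/m$, and we compare with the last coordinate of $\widetilde Y$. Therefore
$$m\|x\|_\infty\le2^d(2d)!\,\Theta\,|\varepsilon|.\tag{A.5}$$

On the other hand, $\Delta'(z_2)=0$ and the resolvent identity give
$$\varepsilon=u'^\top\big(x(z_1)-x(z_2)\big)=(z_2-z_1)\,u'^\top(z_2I-A)^{-1}x.$$
By (A.2), each entry of $u'^\top(z_2I-A)^{-1}$ has absolute value at most $m/(z_2-m)$. With (A.1), this yields $|\varepsilon|\le\omega\,d\,m\|x\|_\infty$. Substituting (A.5) and dividing by $|\varepsilon|$, we obtain
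$$1\le\omega\cdot d\,2^d(2d)!\,C^d\cdot W^dm^{d(d+1)/2}.$$
Since $d\,2^d(2d)!\,C^d\le2^{2d+3d^2+2nd}\le2^{5n^2}$, this is (4.1). ∎

## B Proof of Section 4.2

We prove Theorem 4.4. Let $k=n-2\ge1$. In this appendix, implied constants depend only on $n$, and "large" means larger than a constant depending only on $n$. Steps 1 to 4 treat large $m$, and Step 5 treats the remaining values.

**Step 1: a family of nilpotent matrices.** Let $D=\operatorname{diag}(4,5,\dots,k+3)$, and let $\mathbf 1$ be the vector of ones.

**Lemma B.1.** *There are vectors $f,g\in\mathbb Q^k$ and matrices $N_1,N_2\in\mathbb Q^{k\times k}$ such that, for every $b>0$, the matrix*
$$N(b)=\mathbf 1f^\top-D+b^{-1}N_1+b^{-2}N_2$$
*is nilpotent, and every $\xi\in\ker N(b)$ satisfies $g^\top\xi=b^{1-k}f^\top\xi$.*

*Proof.* On polynomials $\varphi(X)$ of degree less than $k$, consider the operator
$$\mathcal T\varphi=X^2\varphi'-(k-1)X\varphi,$$
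which is the classical raising operator of $\mathfrak{sl}_2$. We have $\mathcal TX^j=(j-k+1)X^{j+1}$. Thus $\mathcal T$ is nilpotent, and its kernel is spanned by $X^{k-1}$.

Use the coordinates $\varphi_j=\varphi^{(j)}(b)$ for $0\le j<k$, with $\varphi_{-1}=\varphi_k=0$. By Leibniz's rule,
$$b^{-2}(\mathcal T\varphi)_j=\varphi_{j+1}+(2j-k+1)\,b^{-1}\varphi_j-j(k-j)\,b^{-2}\varphi_{j-1}.$$
The matrix of $b^{-2}\mathcal T$ is therefore $B(b)=S+b^{-1}B_1+b^{-2}B_2$, where $S$ is the upper shift and $B_1,B_2$ are integer matrices. Its kernel vectors satisfy $\varphi_{k-1}=(k-1)!\,b^{1-k}\varphi_0$.

Define $f$ by the partial fraction expansion
$$\frac{y^k}{\prod_i(y+D_{ii})}=1-\sum_i\frac{f_i}{y+D_{ii}}.$$
All $f_i$ are nonzero rationals, and $N_0=\mathbf 1f^\top-D$ has characteristic polynomial $y^k$. Let $U$ be the matrix with rows $f^\top N_0^j$ for $0\le j<k$. Row $j$ equals $f^\top(-D)^j$ plus a combination of earlier rows, so $U$ is invertible by the Vandermonde formula. Moreover, $UN_0=SU$.

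We take $N(b)=U^{-1}B(b)U$, and we let $g^\top$ be the last row of $U$ divided by $(k-1)!$. ∎

**Step 2: parameters.** Fix an integer $K\ge\max(1,4n\|f\|_\infty)$. Let $b$ be a large power of $2$, to be chosen in Step 3. We select integers $V,\beta$ and a number $\theta\in(0,1]\cap b^{-2}\mathbb Z$ as follows.

- If $W<2K$, let $V=1$, $\theta=b^{-2}$ and $\beta=0$.
- Otherwise, let $V=K3^j$ be the largest number of this form with $2V\le W$. Take $\alpha\in\{1,\dots,b^2\}$ with $\alpha3^j\equiv1\pmod{b^2}$. Let $\theta=\alpha/b^2$ and $\beta=K(\alpha3^j-1)/b^2$.

In both cases $K$ divides $\beta$, and
$$\frac W{6K}\le V\le\frac W2,\qquad0\le\beta<V,\qquad0<\nu:=\theta V-\beta\le\frac K{b^2}.\tag{B.1}$$

**Step 3: the MDP.** The states are $0$, then $1,\dots,k$, and a state $\star$. We describe the transitions by rates, and we convert them to probabilities at the end of this step. Diagonal rates are always chosen so that each row sums to zero.

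Let $\Lambda=N(b)-\mathbf 1f^\top=-D+O(1/b)$. On the states other than $0$, define
$$\bar G=\begin{pmatrix}I+\Lambda&2\theta\mathbf 1\\ b^{-2}g^\top&-1\end{pmatrix}.$$
Its off-diagonal entries are at least $-O(1/b)$, and its row sums are at most $-1+O(1/b)$.

The base policy $\pi$ has reward $0$ at state $0$, reward $-\beta$ at states $1,\dots,k$, and reward $V$ at $\star$. Its rates are, for $i,j\ne0$,
$$G_{0j}=\frac1{2n},\qquad G_{ij}=\bar G_{ij}+\frac1{2n},\qquad G_{i0}=-\sum_{j\ne0}G_{ij}.$$
There are two further actions, which we describe by comparison with $\pi$.

1. At state $\star$, an action has reward $2V$ and increases the rate to state $0$ by $2$.
2. At state $0$, an action has reward $-V+\beta/K$. It adds $2-2\theta/K$ to the rate to $\star$, and $f_i/K$ to the rate to each state $i\in\{1,\dots,k\}$.

By (B.1), all rewards are integers of absolute value at most $W$. For large $b$, all off-diagonal rates of all actions are at least $1/(4n)$. There are also positive integers $Q$ and $R$, depending only on $n$, such that all rates are multiples of $1/(Qb^2)$ and every total exit rate is at most $R$.

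Let $b$ be the largest power of $2$ with $2RQb^2\le m$, so that $b^2\asymp m$. Let $\kappa=Qb^2/m\in(1/(8R),1/(2R)]$. The probability of moving to a different state is $\kappa$ times the rate, and the process stays in place otherwise. All transition probabilities are then multiples of $1/m$, and they are bounded below by a positive constant depending only on $n$.

**Step 4: the two switching points.** Write the interest rate as $\rho=\kappa(1+y)$ with $y\in[0,1]$. The corresponding discount factors are bounded away from $0$ and $1$. Let
$$x_i=\gamma\kappa\,(v^\pi_i-v^\pi_0)\quad(1\le i\le k),\qquad w=\gamma\kappa\,(v^\pi_\star-v^\pi_0).$$
Since $P_\pi=I+\kappa G$, the Bellman equation gives
$$(1+y)\binom xw=\binom{-\beta\mathbf 1}V+\bar G\binom xw.$$
With $E=2w-V$ and $\zeta=2\theta w-\beta=\theta E+\nu$, this reads
$$(yI-\Lambda)x=\zeta\mathbf 1,\qquad(y+2)w=V+b^{-2}g^\top x.\tag{B.2}$$
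The advantages of the two further actions are
$$\Delta_1=-E,\qquad\Delta_2=E+\frac{f^\top x-\zeta}K.$$

Let $\phi(y)=(yI-\Lambda)^{-1}\mathbf 1$, $\psi(y)=g^\top\phi(y)$ and $\chi(y)=\det(yI-\Lambda)$. For large $b$ and $y\in[0,1]$, we have $\chi\ge2$ and $|\psi|+|\psi'|=O(1)$. Because $\Lambda+\mathbf 1f^\top=N(b)$ is nilpotent, the matrix determinant lemma gives
$$1-f^\top\phi(y)=\frac{y^k}{\chi(y)}.$$
In particular, $f^\top\phi(0)=1$, and so $N(b)\phi(0)=-\mathbf 1+\mathbf 1=0$. Lemma B.1 then gives $\psi(0)=b^{1-k}$.

Substituting $x=\zeta\phi(y)$ and $w=(V+E)/2$, we obtain
$$E=\frac{b^{-2}\nu\psi(y)-Vy/2}{1+y/2-b^{-2}\theta\psi(y)},\qquad\Delta_2=\Big(1-\frac{\theta y^k}{K\chi(y)}\Big)E-\frac{\nu y^k}{K\chi(y)}.\tag{B.3}$$

For large $b$, the denominator of $E$ lies in $[1/2,2]$. Its numerator equals $\nu b^{-k-1}>0$ at $y=0$, and has derivative at most $-V/4$ on $[0,1]$. Hence $E$ has a unique zero $y_1$ in $[0,1]$, and
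$$0<y_1\le\frac{4\nu b^{-k-1}}V,\qquad E(y)\ge\frac V8(y_1-y)\quad\text{for }0\le y\le y_1.$$

By (B.3), $\Delta_2(y_1)<0$. Let $y_0=y_1-32\nu y_1^k/V$, which is nonnegative for large $b$. Then $E(y_0)\ge4\nu y_1^k$, and
$$\Delta_2(y_0)\ge\tfrac12E(y_0)-\nu y_1^k>0.$$
Let $y_2$ be the largest zero of $\Delta_2$ in $(y_0,y_1)$. Both advantages are negative on $(y_2,y_1)$, so $\pi$ is the unique optimal policy there. At each endpoint, another action becomes optimal. Thus $y_1$ and $y_2$ correspond to distinct switching points, and
$$\omega=\frac{y_1-y_2}{1+y_2}\le\frac{32\nu y_1^k}V=O\big((\nu/V)^{k+1}b^{-k(k+1)}\big).$$
By (B.1), this is $O(W^{-(k+1)}b^{-(k+1)(k+2)})$. Since $k=n-2$ and $b^2\asymp m$, we conclude that $\omega=O(W^{-(n-1)}m^{-n(n-1)/2})$.

**Step 5: bounded $m$.** It remains to construct deterministic MDPs with $\omega=O(W^{-(n-1)})$. Such MDPs satisfy Assumption 2.1 for every $m$.

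Suppose that $W\ge3^k+3$, and let $J\ge3$ be the largest odd integer with $J+3^k\le W$. The polynomials
$$F_1(\gamma)=J\gamma-\frac{J+1}2,\qquad F_2(\gamma)=-F_1(\gamma)-(2\gamma-1)^k$$
have integer coefficients of absolute value at most $W$.

At state $0$, the decision maker can stay with reward $0$ or enter one of two cycles. The first cycle passes through one other state, and the second through $k$ other states, for a total of $n$ states. The successive rewards along the cycles are the coefficients of $F_1$ and $F_2$. These polynomials are then the advantages of the two cycles over staying.

At $\gamma_1=1/2+1/(2J)$, we have $F_1=0$ and $F_2<0$. At $\gamma_1-J^{-k-1}>1/2$, we have $F_2>0$. Also, $F_1<0$ below $\gamma_1$. Hence $\gamma_1$ and the largest zero of $F_2$ below it are switching points in $(1/2,2/3]$, and
$$\omega\le6J^{-k-1}=O(W^{-(n-1)}).$$

Finally, if $2\le W<3^k+3$, any fixed deterministic MDP with rewards bounded by $2$ and with two switching points suffices. Take an absorbing state with reward $1$. Add two states that can either stay with reward $0$ or move to it, with rewards $-1$ and $-2$ respectively, and pad with absorbing states. The switching points are $1/2$ and $2/3$. This completes the proof of Theorem 4.4. ∎
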